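\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\C}{\mathcal{C}}
\newcommand{\SW}{\mathsf{SW}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Edge Weights That Guarantee Strong Nash Stability in Symmetric Modified Fractional Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a symmetric \emph{modified fractional hedonic game}, the agents are the nodes of an undirected weighted graph. The utility of an agent is her average value for the other members of her coalition, where non-neighbors have value $0$. Monaco, Moscardelli and Velaj proved that every unweighted graph has a strong Nash stable outcome of maximum social welfare, and that one can be found in polynomial time.

We determine the sets of weights to which this theorem extends. For a set $W$ of nonzero reals, all graphs with edge weights in $W$ have a strong Nash stable outcome if and only if $a+b\le 0$ for all distinct $a,b\in W$. In that case one such outcome also maximizes the social welfare. In particular, this holds for all graphs with weights $\pm1$. For rational $W$ we obtain a trichotomy. If the condition holds and all weights have the same sign, an optimal strong Nash stable outcome can be found in polynomial time. If it holds and both signs occur, finding any strong Nash stable outcome is NP-hard. If it fails, deciding existence is NP-hard.
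\end{abstract}

\section{Introduction}

When people divide into teams, parties or clubs, the division lasts only if no group of them would rather rearrange it. Hedonic games \cite{DG80} study this question under the assumption that each agent cares only about who is in her own coalition.

In \emph{modified fractional hedonic games} (MFHGs), due to Olsen \cite{O12}, an agent evaluates a coalition by her average value for its other members. We consider symmetric values throughout. An instance is thus an undirected weighted graph, in which positive edges join friends, negative edges join enemies, and non-adjacent agents are indifferent to each other.

An outcome is \emph{strong Nash stable} if no set of agents can move simultaneously, to existing or new coalitions, so that all of them gain. This implies both Nash stability and core stability. Demanding as it is, the main theorem of Monaco, Moscardelli and Velaj \cite[Theorem~6]{MMV} shows that on unweighted graphs it can always be achieved, in polynomial time and with no loss of social welfare. Our aim is to identify all sets of weights for which each part of that theorem remains true.

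\subsection{Related Work}

The closest work is \cite{MMV}. Its proof starts from a maximum packing of edges and triangles \cite{HK84}, lets the edges grow into stars, and treats the choice of a star as a congestion game. Our existence proof builds on this plan. The same paper gives a star with two positive weights that has no strong Nash stable outcome, and a graph with two positive weights and a negative one that has no Nash stable outcome. To our knowledge, no extension of its existence theorem to weights of both signs was known, nor any counterexample with a single positive weight.

Kaklamanis et al.\ \cite{KKP16} had earlier shown that unweighted MFHGs have an optimal Nash stable outcome. Bullinger \cite{B20} studies Pareto optimality and welfare in MFHGs, Demeulemeester and Peters \cite{DP24} study relaxations of the core, and Zech and Bullinger \cite{ZB25} prove hardness results for single-agent dynamics. In ordinary fractional hedonic games, where the agent counts herself in the average, Hanaka et al.\ \cite{HIO26} show that the price of stability can be linear even on unweighted graphs. Friends, enemies and neutrals have been considered under other utility functions, for instance by Chen et al.\ \cite{CCRS22}. For enemy-averse preferences, Dimitrov et al.\ \cite{DBHS06} show that core stable outcomes always exist but are NP-hard to find.

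We borrow three further ideas. Lexicographic potentials are a standard route to strong equilibria in congestion games \cite{HL97,HKM09}. Instances without stable outcomes are a standard ingredient of hardness proofs; in particular, \cite{ZB25} uses as a black box an instance whose behavior changes when one agent is deleted. Finally, our use of large girth is inspired by stopping sets in coding theory \cite{DPTRU02}.

\subsection{Our Results}

Call a set $W\subseteq\mathbb{R}\setminus\{0\}$ \emph{admissible} if $a+b\le0$ for all distinct $a,b\in W$. Equivalently, either $W$ has no positive element, or $W\subseteq\{a\}\cup(-\infty,-a]$ for some $a>0$. Unweighted graphs correspond to $W=\{1\}$.

We first prove that every graph with weights in an admissible set has a strong Nash stable outcome of maximum social welfare (Theorem~\ref{thm:exist}). The existence and optimality guarantees of \cite{MMV} therefore survive the addition of arbitrary enmities, provided that each is at least as strong as a friendship. For these graphs we compute in polynomial time an optimal outcome that is core stable and resists deviations by one or two agents (Theorem~\ref{thm:algo}). Finding an outcome that resists all groups is NP-hard for every rational admissible set containing both signs (Theorem~\ref{thm:search}).

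We then prove that no other set of weights works. If $W$ is not admissible, some graph with weights in $W$ has no strong Nash stable outcome at all. The substantial case is $W=\{1,-y\}$ with $0<y<1$, where we give a counterexample for every $y$, however close to $0$ or to $1$ (Theorem~\ref{thm:mild}). For every rational non-admissible $W$, deciding existence is NP-hard (Theorems~\ref{thm:mildhard} and~\ref{thm:poshard}). Theorem~\ref{thm:main} and Corollary~\ref{cor:tri} collect these results.

\subsection{Main Differences between Weighted and Unweighted Graphs}

In an unweighted graph, a leaf of a star cares only about the number of leaves, and whenever a group of leaves can improve, so can a single one. Enmities destroy the second property, since an agent may be able to enter a star only while her enemies are leaving it. If one enemy cancels a friend, however, nobody ever joins a star in which an enemy stays. All leaves of a star then have the same utility, and a potential argument applies. If an enemy only partly cancels a friend, an agent may join an enemy and drive her out. Our counterexample combines such evictions with one large group deviation.

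\section{Preliminaries}

Let $G=(N,E,w)$ be an undirected graph with $n$ nodes, called agents, and nonzero edge weights. Put $w_{i,j}=0$ if $\{i,j\}\notin E$. We call $G$ a \emph{$W$-graph} if all its edge weights lie in $W$. Agents $i,j$ are \emph{friends} if $w_{i,j}>0$ and \emph{enemies} if $w_{i,j}<0$. In algorithmic statements, weights are rational.

An \emph{outcome} $\C$ is a partition of $N$ into coalitions, and $\C(i)$ is the coalition of $i$. The utility of $i$ is $0$ if she is alone, and otherwise
\[
u_i(\C)=\frac{1}{|\C(i)|-1}\sum_{j\in\C(i)\setminus\{i\}}w_{i,j}.
\]
An outcome is \emph{optimal} if it maximizes the social welfare $\SW(\C)=\sum_i u_i(\C)$.

A nonempty set $K\subseteq N$ has an \emph{improving move} from $\C$ to $\C'$ if $u_i(\C')>u_i(\C)$ for all $i\in K$, and any two agents outside $K$ are together in $\C'$ exactly when they are together in $\C$. An outcome is \emph{$k$-strong Nash stable} if no set of at most $k$ agents has an improving move. It is \emph{Nash stable} if this holds for $k=1$, and \emph{strong Nash stable} if it holds for all $k$. These definitions are equivalent to those of \cite{MMV}, where agents choose among $n$ labeled coalitions. An outcome is \emph{core stable} if no nonempty set of agents would all gain by forming a coalition of their own. Multiplying all weights by a positive constant affects none of these notions.

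We use the following known result.

\begin{theorem}[{\cite[Theorems 3--5]{MMV}, using \cite{HK84}}]\label{thm:known}
In an unweighted graph, the maximum social welfare equals the maximum number of nodes covered by a family of node-disjoint edges and triangles. Such a family can be computed in polynomial time.
\end{theorem}

A \emph{pendant} of an agent $c$ is an agent whose only friend is $c$, through an edge of weight $1$.

\begin{lemma}\label{lem:pendant}
Suppose that all weights are at most $1$ and that $c$ has a pendant. In every $2$-strong Nash stable outcome, $c$ has utility $1$. Hence she is joined by an edge of weight $1$ to every other member of her coalition.
\end{lemma}
\begin{proof}
The pendant has utility $1$ only if she is alone with $c$. So if $c$ has utility below $1$, both do, and they gain by forming a pair.
\end{proof}

Most of our constructions are described in the following language. Fix $y>0$. A \emph{hub game} has a set of \emph{hubs}, a set of \emph{players}, and a symmetric enemy relation on the players. Each player $p$ has a set of \emph{allowed} hubs, and an integer \emph{handicap} $e_{p,R}\ge0$ at each allowed hub $R$. Handicaps are $0$ unless specified, and must all be $0$ if $y\ge1$. Each hub $R$ has an integer \emph{base load} $\beta_R\ge\max\{1,\sum_p e_{p,R}\}$.

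In a \emph{profile}, each player chooses an allowed hub or stays out. The \emph{load} $\ell_R$ is $\beta_R$ plus the number of players at $R$. A player who stays out has utility $0$. A player $p$ at $R$, with $d$ enemies at $R$, has utility
\[
\frac{1-y\,(e_{p,R}+d)}{\ell_R}.
\]
An improving move is a simultaneous change of choices by a nonempty set of players, all of whom gain. Stability of profiles is defined accordingly.

The \emph{graph of the hub game} has a node for each player and, for each hub $R$, a center $c_R$ with $\beta_R$ pendants. Each player is joined with weight $1$ to the centers of her allowed hubs, and with weight $-y$ to her enemies. Each player $p$ is also joined with weight $-y$ to $e_{p,R}$ pendants of $c_R$, no pendant being used twice. This is a $\{1,-y\}$-graph.

\begin{lemma}\label{lem:hub}
Let $G$ be the graph of a hub game.
\begin{enumerate}
\item[(a)] Take a $k$-strong Nash stable outcome of $G$, with $k\ge2$. Put each player at $R$ if she is with $c_R$, and out if she is with no center. This gives a $k$-strong Nash stable profile.
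\item[(b)] If the hub game has a strong Nash stable profile, then $G$ has a strong Nash stable outcome.
\end{enumerate}
\end{lemma}
\begin{proof}
A pendant has at most one enemy, and has none if $y\ge1$. So her utility is positive exactly when she is with her center.

(a) By Lemma~\ref{lem:pendant}, the coalition of $c_R$ contains, besides $c_R$, only pendants of $c_R$ and players allowed at $R$. By Nash stability it contains all those pendants. A player who is with no center has no friend in her coalition, so by Nash stability her utility is exactly $0$. Thus the profile is well defined and gives the players the same utilities as the outcome. Any improving move in the hub game can be performed in $G$ by the same players.

(b) Group each center with her pendants and the players at her hub, and leave the other players alone. All utilities are nonnegative, and the centers have the largest possible utility $1$. Suppose that $K$ has an improving move. Then $K$ contains no center, so the centers stay apart. Each member of $K$ ends with positive utility, and hence with a center who is her friend. In particular all pendants remain with their centers, so the new coalitions of the centers correspond to a profile. This profile differs from the old one, since the members of $K$ gain. The players whose choice has changed belong to $K$, and so they have an improving move in the hub game, a contradiction.
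\end{proof}

\section{Strong Nash stable outcomes for admissible weights}

In this section $G$ is a $W$-graph with $W$ admissible. If $G$ has no positive edge, no utility is ever positive, and leaving everybody alone is optimal and strong Nash stable. Otherwise we scale the weights so that every positive edge has weight $1$ and every negative edge has weight at most $-1$.

\subsection{Strong Price of Stability}

We show that some optimal outcome is strong Nash stable, that is, that the strong price of stability is $1$. We first need two lemmas on a special family of optimal outcomes.

A \emph{packing} is a family of node-disjoint edges and triangles of the graph of positive edges. Let $\nu$ be the maximum number of nodes covered by a packing. Deleting the negative edges lowers no utility, so by Theorem~\ref{thm:known} every outcome of $G$ has social welfare at most $\nu$.

A \emph{star} is a coalition made of a center and $\ell\ge1$ leaves, in which every leaf is a friend of the center and no edge of $G$, of either sign, joins two leaves. We call $\ell$ its \emph{load}. The center has utility $1$ and each leaf has utility $1/\ell$, so every star contributes $2$ to the social welfare. A \emph{star outcome} is an outcome of social welfare $\nu$ whose coalitions are singletons, stars and triangles of friends. Star outcomes are optimal, and a maximum packing, completed with singletons, is one.

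In a star outcome, call an agent \emph{active} if her utility is below $1$. The active agents are those who are alone and the leaves of stars of load at least $2$.

\begin{lemma}\label{lem:structure}
Every star outcome has the following properties.
\begin{enumerate}
\item[(P1)] No two active agents are friends.
\item[(P2)] No active agent has a friend in a triangle of the outcome.
\item[(P3)] Let $\{p,q\}$ be a star of load $1$, let $i$ be an active friend of $p$, and let $j$ be an active friend of $q$. Then $i\ne j$, and $i,j$ are the two leaves of a star of load $2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The triangles of the outcome, together with any one edge from each star, form a packing that covers $\nu$ nodes. We can choose these edges to avoid any given active agent. We can also avoid any two given active agents, unless they are the leaves of a star of load $2$. We show that a violation of any property gives a packing covering more than $\nu$ nodes.

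For (P1), let $i,j$ be active friends. If they are the leaves of a star of load $2$, they are non-adjacent by definition. So we can avoid both and add the edge $\{i,j\}$.

For (P2), avoid the active agent $i$, and replace the triangle by two disjoint edges covering it and $i$.

For (P3), if $i=j$, avoid $i$ and replace $\{p,q\}$ by the triangle $\{p,q,i\}$. If $i\ne j$ and both can be avoided, replace $\{p,q\}$ by $\{p,i\}$ and $\{q,j\}$.
\end{proof}

The \emph{load of an active agent} is the load of her star, or $\infty$ if she is alone.

\begin{lemma}\label{lem:move}
Let $\C$ be a star outcome that is not strong Nash stable. Among its improving moves, take one with $|K|$ minimum, leading to $\C'$. Then $\C'$ is a star outcome, obtained from $\C$ as follows. Each member of $K$ is active, leaves her coalition, and enters another star of $\C$ as a leaf. Each star $X$ of $\C$ thereby becomes a star $X'$ of $\C'$, and nothing else changes. If $i$ enters $X$, the load of $X'$ is smaller than the load of $i$ in $\C$.
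\end{lemma}
\begin{proof}
No utility exceeds $1$, so all members of $K$ are active. Every star or triangle $X$ of $\C$ has inactive members. Let $X'$ be the coalition of $\C'$ containing them. The coalitions $X'$ are distinct, all their other members are active, and $X'\setminus K=X\setminus K$.

Each $i\in K$ has positive utility in $\C'$, so she is with a friend. By (P1) and (P2), she belongs to $X'$ for some star $X$. Consequently the triangles, and the singletons outside $K$, are unchanged. By (P1) and the assertion $i\ne j$ in (P3), agent $i$ has exactly one friend in $X'$. Since negative weights are at most $-1$, she has no enemy in $X'$. Two members of $X'\setminus K$ are not enemies either, because both were in $X$. Thus $X'$ contains no negative edge.

If $X$ has load at least $2$, its center is the only inactive member of $X'$. All other members are her friends, and by (P1) they are not friends of each other. So $X'$ is a star or consists of the center alone.

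Now let $X=\{p,q\}$. Suppose that a friend of $p$ and a friend of $q$ both enter. By (P3) they had utility $1/2$, and now they have at most $1/3$, which is impossible. So all entering agents are friends of the same member of $X$, and $X'$ is a star.

We now use minimality. A member of $K$ who lies in both $X$ and $X'$ could be omitted from $K$, so every member enters a star other than her own. Suppose that some $X'$ consists of the center alone. Then all leaves of $X$ belong to $K$, and there are at least two. Let one of them stay in $X$ instead. This only removes a leaf from her destination, so the remaining members of $K$ still gain, contradicting minimality.

Hence $\C'$ has as many stars and triangles as $\C$, and is a star outcome. The last assertion restates that $i$ gains.
\end{proof}

We can now apply a lexicographic potential.

\begin{theorem}\label{thm:exist}
If $W$ is admissible, every $W$-graph has an outcome that is both optimal and strong Nash stable.
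\end{theorem}
\begin{proof}
For a star outcome, let $n_\infty$ be the number of singletons and $n_\ell$ the number of stars of load $\ell$. Choose a star outcome $\C$ for which $(n_\infty,n_{n-1},\dots,n_1)$ is lexicographically smallest. Suppose that it is not strong Nash stable, and take $K$ and $\C'$ from Lemma~\ref{lem:move}.

The move creates no singleton. So if a member of $K$ was alone, $n_\infty$ decreases, a contradiction. Otherwise $n_\infty$ is unchanged. Let $M$ be the largest load in $\C$ of a member of $K$. A star that somebody enters ends with load below $M$. So does a star that somebody leaves and nobody enters. Thus every star that changes ends with load below $M$. No star of load above $M$ changes, since nobody leaves it, and at least one star of load $M$ changes. Therefore $n_\ell$ is unchanged for $\ell>M$ and $n_M$ decreases, again a contradiction.
\end{proof}

\subsection{Complexity}

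We first show what single-agent moves achieve. The last sentence of the next theorem is the result of \cite{MMV}, which we recover along the way.

\begin{theorem}\label{thm:algo}
Given a $W$-graph with $W$ admissible, one can compute in polynomial time an optimal outcome that is core stable and $2$-strong Nash stable. If there are no negative edges, this outcome is strong Nash stable.
\end{theorem}
\begin{proof}
Start from a maximum packing, and perform improving moves of single agents as long as possible. By Lemma~\ref{lem:move}, every outcome reached is a star outcome. Consider the sum of the squared loads of the stars, which is initially at most $n$. At most $n$ moves are made by agents who are alone, and each raises the sum by at most $2n$. Every other move lowers it by at least $2$. After $O(n^2)$ moves we therefore reach a Nash stable star outcome $\C$. A coalition blocking $\C$ would consist of active agents and contain two friends, so $\C$ is core stable by (P1).

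Suppose that $\C$ is not strong Nash stable, and take $K$ from Lemma~\ref{lem:move}. Then $|K|\ge2$. No member of $K$ is alone in $\C$, since the others would still gain if she stayed alone. Every star that is entered is also left by somebody, since otherwise an entering agent could move on her own. Let $i\in K$ have the smallest load $\ell$, and let $X$ be the star she enters. Then $X$ has load at least $\ell$ and $X'$ has load below $\ell$, so at least two agents leave $X$. Hence $|K|\ge3$.

Finally, suppose that there are no negative edges. The move preserves the total load, and the most loaded star that is left loses load. So some star gains load. An agent entering that star would also gain by entering it on her own, contradicting Nash stability.
\end{proof}

In the presence of negative edges, the outcome promised by Theorem~\ref{thm:exist} is hard to find, even if we give up optimality.

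\begin{theorem}\label{thm:search}
Fix a rational $y\ge1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm computes a strong Nash stable outcome of every $\{1,-y\}$-graph.
\end{theorem}
\begin{proof}
We reduce from Independent Set. Take a graph $(V,F)$ with $t$ vertices and a target $1\le\alpha\le t$, and let $q=t(\alpha+2)$. Build the following hub game.
\begin{itemize}
\item There is a hub $A_v$ of base load $1$ for each $v\in V$, and a hub $B_j$ of base load $q+1$ for each $1\le j\le q$.
\item For each $v$ and $j$, a player $(v,j)$ is allowed at $A_v$ and $B_j$. Players $(u,j)$ and $(v,j)$ are enemies if $\{u,v\}\in F$.
\item There are $q\alpha$ \emph{free} players, who have no enemies and are allowed at all hubs $A_v$.
\end{itemize}
Its graph has polynomial size. By Lemma~\ref{lem:hub}, a strong Nash stable outcome of the graph yields a strong Nash stable profile. We claim that in this profile some $B_j$ has at least $\alpha$ players if and only if $(V,F)$ has an independent set of size $\alpha$.

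No two players allowed at the same $A_v$ are enemies, so everybody has positive utility in the profile. Hence everybody is at a hub, and the players at each $B_j$ correspond to an independent set. This proves one direction.

Conversely, suppose that $I$ is an independent set of size $\alpha$ but that each $B_j$ has at most $\alpha-1$ players. The hubs $A_v$ then hold at least
\[
qt+q\alpha-q(\alpha-1)=t(q+\alpha+2)
\]
players. The fullest holds at least $q+\alpha+2$ players, and so includes a free player. Since she cannot improve, every $A_v$ has load at least $q+\alpha+2$. Every occupied $B_j$ has load at least $q+2$.

Consider the profile that puts $(v,j)$ at $B_j$ if $v\in I$ and at $A_v$ otherwise, and puts $q$ free players at each $A_v$ with $v\in I$. Nobody is with an enemy, each $A_v$ has load $q+1$, and each $B_j$ has load $q+\alpha+1$. A player who leaves some $A_v$ gains wherever she goes. A player who leaves some $B_j$ goes to some $A_v$ and also gains. The two profiles differ, so this is an improving move, a contradiction.
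\end{proof}

\section{Strong Nash stable outcomes for non-admissible weights}

A non-admissible set contains weights $a>b$ with $a+b>0$. After dividing by $a$, it therefore contains either $\{1,b\}$ with $0<b<1$, or $\{1,-y\}$ with $0<y<1$.

\subsection{Existence}

The first case is settled by the three-node version of the star in \cite[Theorem~1]{MMV}. Take a path whose two edges have weights $1$ and $b$. In a Nash stable outcome, the outer endpoint of the edge of weight $b$ is with the middle agent. By Lemma~\ref{lem:pendant}, such an outcome is not $2$-strong Nash stable.

For the second case, fix $0<y<1$ and put
\[
\lambda=\frac1{1-y},\qquad m=\lceil 1/y\rceil-1,\qquad \mu=\frac1{1-my}.
\]
Thus $m\ge1$ and $my<1\le(m+1)y$. The \emph{cost} of a player with positive utility is the reciprocal of that utility. At a hub of load $\ell$, the cost is $\ell$, $\lambda\ell$ or $\mu\ell$ when the handicap and the number of enemies add up to $0$, $1$ or $m$, respectively. If they add up to more than $m$, the utility is not positive.

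In the construction, pairs of mutual enemies, called guards, keep challengers out of hubs that the challengers would prefer. If all $2r$ guards of a hub leave together, $2r+1$ challengers can enter. The places these challengers vacate attract the guards of the preceding stage. The small surplus accumulates over many stages, until it allows each guard of the last stage to replace two guards of the first. A graph of large girth ensures that no partial version of this move is Nash stable.

\begin{theorem}\label{thm:mild}
For every $0<y<1$ there are hub games with no strong Nash stable profile, in which all base loads are as large as desired. Consequently, some $\{1,-y\}$-graph has no strong Nash stable outcome.
\end{theorem}
\begin{proof}
There are finite $5$-regular graphs of arbitrarily large girth \cite{ES63}. By deleting edges from one, we get a graph $Q$ with $r$ vertices, $2r+1$ edges, and no cycle shorter than $3/y$. Let $\Delta=4r+4$. Choose an integer $T>\Delta+2r$ with $\lambda^T\ge\mu$, and put $s_i=2T-i$ for $0\le i\le T$.

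\medskip\noindent\emph{Hubs and players.}
There are \emph{waiting hubs} $H_i^1,H_i^2$ for $1\le i\le T+1$. All other hubs are called \emph{homes}. Homes and players are divided into stages $0,\dots,T$.
\begin{itemize}
\item For $1\le i\le T$ and $\sigma\in\{1,2\}$, stage $i$ has $s_i$ homes associated with $H_i^\sigma$. Each such home $B$ has its own pair of \emph{guards} for every vertex of $Q$, and its own \emph{challenger} for every edge of $Q$. A challenger is allowed at $B$, and at $H_i^\sigma$ with handicap $1$. She is an enemy of the four guards of $B$ that belong to the endpoints of her edge.
\item Stage $T$ has $4Tr$ guards. For each such guard $z$, stage $0$ has a home $D_z$ with a single pair of guards. Player $z$ is an enemy of both, and is allowed at $D_z$ with handicap $m$.
\item Every stage $0\le i\le T$ thus has $2rs_i$ pairs of guards. The two guards of a pair are enemies, and both are allowed at their home. One is also allowed at $H_{i+1}^1$ and the other at $H_{i+1}^2$, with handicap $1$.
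\end{itemize}

\noindent\emph{Loads.}
In the \emph{reference profile}, all guards are at home and all challengers are at their waiting hubs. We choose the base loads so that, in this profile, every home of stage $i$ has load $L_i$ and every $H_i^\sigma$ has load $h_i$, where
\[
h_{i+1}=L_i+\Delta\quad(0\le i\le T),\qquad L_i=\lceil\lambda h_i\rceil-2\quad(1\le i\le T).
\]
For $1\le i\le T$ this gives
\begin{equation}\label{eq:loads}
L_i+1<\lambda h_i\le L_i+2\qquad\text{and}\qquad L_i\ge\lambda L_{i-1}.
\end{equation}
The number $P$ of players does not depend on $L_0$, and all base loads are at least $L_0-P$. Take the integer $L_0$ so large that the base loads exceed $mP$ and any prescribed bound, and that
\begin{equation}\label{eq:large}
(\lambda-1)L_0>2\lambda P+2.
\end{equation}

\noindent\emph{The reference profile has an improving move.}
Send every challenger to her home, every guard of a stage $i<T$ to her waiting hub, and every guard $z$ of stage $T$ to $D_z$. Afterwards no player shares a hub with an enemy.

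The cost of a challenger of stage $i$ falls from $\lambda h_i$ to $L_i+1$. A guard of stage $i$ had cost $\lambda L_i$, since she was with her partner. If $i<T$, her waiting hub now has load
\[
h_{i+1}-(2r+1)s_{i+1}+2rs_i=L_i+\Delta+2r-s_{i+1}<L_i,
\]
because $s_{i+1}\ge T$. So she gains. If $i=T$, her new cost is $\mu(L_0-1)<\lambda^TL_0\le L_T$, and she gains too.

\medskip\noindent\emph{No other profile is Nash stable.}
Fix a Nash stable profile. No two players allowed at the same waiting hub are enemies. So every player can obtain positive utility, and therefore is at a hub and has positive utility. We establish four facts.

\smallskip
(F1) \emph{A challenger at her home has no enemy there, and neither does a guard $z$ of stage $T$ at $D_z$.}

With an enemy, $z$ would not have positive utility. A challenger of stage $i$ with an enemy would have cost at least $\lambda(L_i-P)$. By \eqref{eq:loads} and \eqref{eq:large},
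\[
\lambda(L_i-P)>L_i+2+\lambda P\ge\lambda(h_i+P),
\]
so she would gain by moving to her waiting hub.

\smallskip
(F2) \emph{For $0\le i\le T$, each $H_{i+1}^\sigma$ has load greater than $L_i+2r+1$.}

Otherwise its load is at most $h_{i+1}-2r-3$, which is below its reference load. Then $i<T$, and one of its challengers is at her home, with cost at least $L_{i+1}-2r$. By returning she would have cost at most $\lambda(h_{i+1}-2r-2)$. By \eqref{eq:loads}, this is less than $L_{i+1}-2r$, a contradiction.

\smallskip
(F3) \emph{All guards of stage $0$ are at home. Any guard who is away from home has at least two enemies at her home.}

In no profile does a home of stage $i$ have load above $L_i+2r+1$. By (F2), a guard at a waiting hub with at most one enemy at home would therefore gain by going home. So if a guard of $D_z$ were away, both her partner and $z$ would be at $D_z$, contrary to (F1). Hence all guards of stage $0$ are at home. By (F1), no guard $z$ of stage $T$ is at $D_z$. Every guard who is away is thus at a waiting hub, and (F3) follows.

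\smallskip
(F4) \emph{In every stage, all guards are at home and all challengers are at their waiting hubs.}

We use induction on the stage $i$, the case $i=0$ being in (F3). Let $B$ be a home of stage $i\ge1$, associated with $H_i^\sigma$. Let $J$ be the set of edges of $Q$ whose challengers are at $B$. Put $j=|J|$, and let $v$ be the number of vertices covered by $J$.

A guard of an uncovered vertex has at most one enemy at $B$, so she is at home by (F3). Both guards of a covered vertex are away by (F1), so by (F3) that vertex lies on at least two edges of $J$.

Suppose that $j>0$. Then $v\le j$, and $J$ contains a cycle, whence $j\ge3/y$. A challenger at $B$ has cost $L_i-2v+j\ge L_i-j$. By induction no guard is at $H_i^\sigma$, so this hub has load at most $h_i-j$. By moving there, the challenger would have cost at most
\[
\lambda(h_i-j+1)\le L_i+2+\lambda-\lambda j<L_i-j,
\]
where the last step uses $(\lambda-1)j=\lambda yj\ge3\lambda>\lambda+2$. This contradicts Nash stability. So $J$ is empty, and (F4) follows.

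\smallskip
By (F4), the profile is the reference profile, which has an improving move. The statement about graphs follows from Lemma~\ref{lem:hub}(a).
\end{proof}

Combining Theorem~\ref{thm:exist}, the three-node path and Theorem~\ref{thm:mild}, we obtain the characterization.

\begin{theorem}\label{thm:main}
For every $W\subseteq\mathbb{R}\setminus\{0\}$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every $W$-graph has a strong Nash stable outcome.
\item[(ii)] Every $W$-graph has a strong Nash stable outcome of maximum social welfare.
\item[(iii)] $a+b\le0$ for all distinct $a,b\in W$.
\end{enumerate}
\end{theorem}

\subsection{Complexity}

We now show that existence is hard to decide for every rational non-admissible set. For fixed $k$, the existence of a $k$-strong Nash stable outcome is in NP, since an outcome has only $n^{O(k)}$ moves to check.

\begin{theorem}\label{thm:mildhard}
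Fix a rational $0<y<1$. It is NP-hard to decide whether a $\{1,-y\}$-graph has a strong Nash stable outcome. The same holds for $k$-strong Nash stable outcomes, for every fixed $k\ge k_0$, where $k_0$ depends only on $y$.
\end{theorem}
\begin{proof}
Let $\beta=3m$. By Theorem~\ref{thm:mild}, there is a hub game with no strong Nash stable profile and with all base loads above $\mu(\beta+3)$. Delete its players one by one until a strong Nash stable profile first appears, as it must when no player is left. This gives a fixed hub game $\Gamma$ with no such profile, and a player $p$ such that $\Gamma-p$ has one. Let $k_0\ge2$ be at least the number of players of $\Gamma$.

Satisfiability is NP-complete for CNF formulas in which each variable occurs at most three times \cite{T84}. By complementing variables, we may assume that each negative literal occurs at most once. Given such a formula, build the following hub game.
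\begin{itemize}
\item Each literal has a hub of base load $\beta$. Each variable $x$ has a player, allowed at the hubs of $x$ and $\neg x$.
\item Each clause $C$ has its own copy of $\Gamma$. The copy $p_C$ of $p$ is also allowed, with handicap $m$, at the hubs of the literals of $C$. She is an enemy of the players of the corresponding variables.
\end{itemize}
Its graph has polynomial size. By Lemma~\ref{lem:hub}, it suffices to prove the following two claims.

\smallskip
\emph{If the formula is satisfiable, there is a strong Nash stable profile.}
Fix a satisfying assignment. Put each variable player at the hub of her false literal. Put each $p_C$ at the hub of a true literal of $C$, choosing these hubs so that the decreasingly sorted list of the loads of the true literals is lexicographically smallest. In each copy of $\Gamma-p$, use a strong Nash stable profile.

Consider an improving move. Variable players have their largest possible utility $1/(\beta+1)$, so they do not move. Each $p_C$ has cost at most $\mu(\beta+3)$. She would do worse at any hub of her copy, and would not have positive utility at a false literal. So these players can move only between true literals, each to a smaller load. As in the proof of Theorem~\ref{thm:exist}, such a move would make the list of loads lexicographically smaller. Hence no $p_C$ moves. The move then restricts to an improving move in some copy of $\Gamma-p$, a contradiction.

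\smallskip
\emph{If the formula is unsatisfiable, there is no $k_0$-strong Nash stable profile.}
Suppose that there is one. The player of a variable $x$ has at most one enemy at the hub of $\neg x$. She can thus obtain positive utility, and so is at one of her two hubs. Declare the literal of that hub false and its complement true.

Some clause $C$ then has only false literals. If $p_C$ is at a literal hub, her utility is at most $0$, and hence exactly $0$ by stability. In that case regard her as staying out of her copy of $\Gamma$. We obtain a profile of this copy with the same utilities. It has an improving move by at most $k_0$ players, and this move is also improving in the whole game, a contradiction.
\end{proof}

\begin{theorem}\label{thm:poshard}
Fix a rational $0<b<1$. It is NP-hard to decide whether a $\{1,b\}$-graph has a strong Nash stable outcome. The same holds for $k$-strong Nash stable outcomes, for every fixed $k\ge2$.
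\end{theorem}
\begin{proof}
We reduce from Vertex Cover. Take a graph $(V,F)$ with $t$ vertices and $f$ edges, and a target $1\le\kappa<t$. Let $\theta=f+2$ and $L=\lfloor\theta/b\rfloor\ge f+2$, so that
\begin{equation}\label{eq:theta}
\frac1{L+1}<\frac b\theta\le\frac1L.
\end{equation}
Create a center $c_v$ with one pendant for each $v\in V$, and a center $c_0$ with $\theta-1$ pendants. For each $\{u,v\}\in F$, create an \emph{edge agent} joined with weight $1$ to $c_u$ and $c_v$, and with weight $b$ to $c_0$. Add $tL-\kappa-f$ \emph{free agents}, each joined with weight $1$ to all $c_v$, $v\in V$. By the load of $v$ we mean the number of other agents in the coalition of $c_v$.

Suppose that there is a $2$-strong Nash stable outcome. By Lemma~\ref{lem:pendant}, each center is only with agents joined to her with weight $1$. Every other agent is with a center, since otherwise her utility would be $0$ and she could improve. Thus $c_0$ is with exactly her pendants, and the loads of the vertices sum to $t(L+1)-\kappa$. The largest load is at least $L+1>f+1$, so the corresponding coalition contains a free agent. Since she cannot improve, all loads differ by at most $1$. Hence exactly $\kappa$ vertices have load $L$, and the others have load $L+1$. An edge agent would get $b/\theta$ by joining $c_0$, so by \eqref{eq:theta} she is at a vertex of load $L$. These $\kappa$ vertices therefore form a vertex cover.

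Conversely, take a vertex cover, padded to size exactly $\kappa$. Put each pendant with her center, and each edge agent with the center of an endpoint in the cover. Distribute the free agents so that the vertices of the cover have load $L$ and the others have load $L+1$.

Consider an improving move. The centers have utility $1$ and do not take part, and every participant ends with a center adjacent to her. So all pendants remain with their centers, and by \eqref{eq:theta} no edge agent joins $c_0$. The move thus only transfers agents among the $c_v$, and it transfers at least one. A vertex that receives an agent must end with load at most $L$. Hence no load increases, and since their sum is fixed, all loads are unchanged. A transferred agent gains, so she leaves a vertex of load $L+1$. That vertex receives nobody, so its load decreases, a contradiction. The outcome is therefore strong Nash stable.
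\end{proof}

An admissible set whose elements all have the same sign either has no positive element or is a single positive weight. Theorems~\ref{thm:exist}, \ref{thm:algo}, \ref{thm:search}, \ref{thm:mildhard} and~\ref{thm:poshard} thus give the following.

\begin{corollary}\label{cor:tri}
Fix $W\subseteq\mathbb{Q}\setminus\{0\}$, and consider MFHGs on $W$-graphs.
\begin{enumerate}
\item[(a)] If $W$ is admissible and does not contain both signs, an optimal strong Nash stable outcome can be computed in polynomial time.
\item[(b)] If $W$ is admissible and contains both signs, an optimal strong Nash stable outcome always exists, but computing any strong Nash stable outcome is NP-hard.
\item[(c)] If $W$ is not admissible, deciding whether a strong Nash stable outcome exists is NP-hard. For every sufficiently large fixed $k$, deciding whether a $k$-strong Nash stable outcome exists is NP-complete.
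\end{enumerate}
\end{corollary}

\section{Conclusions}

For symmetric MFHGs on graphs, a set of weights that guarantees strong Nash stability also guarantees it at no loss of welfare. These sets are exactly those in which any two distinct weights have a nonpositive sum. For such sets of rational weights, efficient computation is lost as soon as both signs occur, unless $\mathrm{P}=\mathrm{NP}$.

Some questions remain open. The deviation in Theorem~\ref{thm:mild} involves many agents, and we do not know for which $0<y<1$ all $\{1,-y\}$-graphs have a Nash stable or a $2$-strong Nash stable outcome. For admissible weights, it would be interesting to extend Theorem~\ref{thm:algo} to groups of any fixed size. Finally, our characterization allows non-adjacent pairs, as does the model of \cite{MMV}. On complete graphs, where the value $0$ is unavailable, further sets of weights may guarantee stability.

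\end{document}
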